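# Merge-Aware Sampling: Near-Optimal Subsamples for Solving $(K,z)$-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large clustering problems are often solved on a small weighted subsample. When the loss is the $z$-th power of the Euclidean distance, a subsample that preserves the cost of every set of $K$ centers to relative error $\varepsilon$ needs $\Omega(K\varepsilon^{-z-2})$ points in the worst case, for large $K$. We show that $\tilde O(K\varepsilon^{-2})$ points suffice to *solve* the problem to this accuracy, for every fixed $z\ge1$, every data set and every dimension. More generally, allow the error on a solution to be $\varepsilon$ times the optimal cost plus $\theta$ times its excess cost. For large $K$, we prove that the optimal size of an importance sample is $\tilde\Theta(K(\varepsilon^{-2}+\varepsilon^{-1}\theta^{-z-1}))$, and that the second term is necessary for every weighted subset. Standard sensitivity sampling cannot attain this size when $z\ge4.6$. We attain it in polynomial time by correcting the sampling weights according to the costs of merging pilot clusters.

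## 1 INTRODUCTION

Center-based clustering summarizes a data set by $K$ points. In $(K,z)$-clustering, the centers minimize the sum of the $z$-th powers of the distances from the data to their nearest center. This is $K$-median for $z=1$ and $K$-means for $z=2$, and it approaches $K$-center as $z$ grows. Accurate solvers are expensive, so one often runs them on a weighted subsample and then assigns each remaining point to its nearest fitted center.

The usual justification is the theory of *strong coresets*, which are subsamples that preserve the cost of all solutions up to a factor $1\pm\varepsilon$. Their size is essentially known. It suffices to keep $\tilde O(\min\{K\varepsilon^{-z-2},K^{(2z+2)/(z+2)}\varepsilon^{-2}\})$ points, and $\Omega(K\varepsilon^{-z-2})$ points are necessary when $K\gtrsim\varepsilon^{-z-2}$ (Cohen-Addad et al., 2022a,b; Huang, Li and Wu, 2024; see also Hu et al., 2026). This is far above the size $K/\varepsilon^2$ suggested by statistical lower bounds (Bartlett, Linder and Lugosi, 1998). A solver, however, does not need accurate costs for poor solutions. The goal of this paper is to decide whether the factor $\varepsilon^{-z}$ is needed to solve the problem. To our knowledge, for general $K$ and $z$ and arbitrary data, no smaller sample than a strong coreset was known to suffice.

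We propose *merge-aware sampling* (MAS) and show that it removes this factor for every $z\ge1$. We also determine how the sample size grows, from $K\varepsilon^{-2}$ to $K\varepsilon^{-z-2}$, as more accuracy is demanded on suboptimal solutions.

The main difficulty is the range $z>2$. We show that for large $z$ the standard sampling distribution needs about $K\varepsilon^{-z/2}$ points or more, so the distribution itself has to change. The correction rests on a packing property that holds only for $z>2$.

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the upper and lower bounds. All proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 $(K,z)$-clustering

Let $P$ be a set of $n$ distinct points in $\mathbb R^p$ with positive weights, and write $Pf=\sum_xP(x)f(x)$. For a finite nonempty $S\subset\mathbb R^p$, put
$$d(x,S)=\min_{c\in S}\|x-c\|,\qquad \ell_S=d(\cdot,S)^z,\qquad R(S)=P\ell_S,\qquad R^*=\min_{|S|\le K}R(S).$$
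We assume $n>K$, so that $R^*>0$. The notation $\tilde O$ and $\tilde\Theta$ hides constants depending on $z$ and powers of $\log(K/\varepsilon)$.

### 2.2 Coresets with excess-dependent error

Let $\hat P$ be a weighted subset of $P$ and let $\hat R(S)=\hat P\ell_S$. For $0<\varepsilon\le\theta\le1/2$, we call $\hat P$ an *$(\varepsilon,\theta)$-coreset* if
$$|\hat R(S)-R(S)|\le\varepsilon R^*+\theta\,(R(S)-R^*)\qquad\text{for all }|S|\le K.\tag{1}$$
The case $\theta=\varepsilon$ is exactly a strong coreset. For any $\theta$, (1) gives $\min\hat R\le(1+\varepsilon)R^*$ and $(1-\theta)(R(S)-R^*)\le\hat R(S)-(1-\varepsilon)R^*$. Hence
$$\hat R(S)\le\alpha\min\hat R\quad\Longrightarrow\quad R(S)\le\Big(1+\frac{\alpha-1+(\alpha+1)\varepsilon}{1-\theta}\Big)R^*.\tag{2}$$
So near-optimal solutions of $\hat P$ are near-optimal for $P$. This is usually called the *weak coreset* property.

### 2.3 Importance sampling from a pilot clustering

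An *importance sample* of size $m$ draws $X_1,\dots,X_m$ independently from a distribution $\pi$ on the data and gives $X_i$ the weight $P(X_i)/(m\pi(X_i))$.

The distribution is built from a *pilot*, which consists of centers $a_1,\dots,a_K$ and a partition of the data into nonempty clusters $G_1,\dots,G_K$. Write
$$r(x)=\|x-a_j\|\ \ (x\in G_j),\qquad n_j=P(G_j),\qquad\kappa_j=P(r^z1_{G_j}),\qquad R_0=\sum_j\kappa_j.$$
We assume $R_0\le\beta R^*$. Local search finds such a pilot in polynomial time with $\beta$ depending only on $z$ (Gupta and Tangwongsan, 2008). Empty clusters can be replaced by singletons.

*Sensitivity sampling* (Langberg and Schulman, 2010; Feldman and Langberg, 2011) gives $G_j$ probability of order $\kappa_j/R_0+1/K$. The second term equalizes the shares of large and small pilot clusters, as does the weighted subsampling of Zhuang, Chen and Yang (2022).

## 3 PROPOSED SAMPLING ALGORITHM

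We begin with the intuition. Sampling errors are largest on pilot clusters that a solution leaves far from all its centers. Such a cluster is expensive, but it has received few samples. If many centers are almost tied for its points, the solution can overfit those samples.

A good solution cannot abandon a cluster at an arbitrary price, because it could free a center by merging two other clusters. We compute the price $\lambda$ of a center from the pilot. Abandoned clusters that cost more than $\lambda$ are paid for by the excess cost. Those that cost about $\lambda$ receive extra samples, in proportion to the number of centers that can compete for them.

For $z>2$, this is affordable. Suppose that many clusters of similar weight could each be handed to the same center at price $\lambda$. Two of them would make an angle of at most about $90^\circ$ at that center. Those two could then be merged at price about $2^{1-z/2}\lambda<\lambda$.

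Formally, fix $\gamma\in(0,1/16]$ depending only on $z$, such that
$$(1+11\gamma)^2<2^{1-2/z}\quad\text{if }z>2.\tag{3}$$
Let $M$ be a sufficiently large constant depending only on $z$. Following Ward (1963), define the merge cost
$$\omega(i,j)=\min_c\big\{n_i\|a_i-c\|^z+n_j\|a_j-c\|^z\big\}.$$

> **Algorithm 1: Merge-aware sampling.**
>
> **Input:** data $P$, a pilot, and a sample size $m$. Rescale the weights so that $R_0=1$.
>
> 1. (Match) Scan all pairs of pilot clusters in increasing order of $\omega$. Select a pair whenever neither member has been selected before. Let $\nu(v)$ be the number of selected pairs of cost at most $v$, and set $\lambda=\inf\{v>0:v(\nu(v)+1)\ge M\}$. A cluster is *paired* if it belongs to a selected pair of cost less than $\lambda$, and *free* otherwise.
> 2. (Count) Put the free centers in farthest-point order (Gonzalez, 1985). Let $h_i$ be the distance from $a_i$ to its predecessors, with $h_i=\infty$ for the first center. For free $j$, set $\Delta_j=(\lambda/n_j)^{1/z}$ and
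> $$\mathcal N_j=\{i\text{ free}:\ h_i\ge\gamma\Delta_j/m,\ \ \|a_i-a_j\|\le(1+9\gamma)\Delta_j\}.$$
> 3. (Weight) Set $w_j=\kappa_j+1/K+b_j$. For paired $j$, take $b_j=\lambda$. For free $j$, take $b_j=|\mathcal N_j|/K$ if $z>2$, and $b_j=0$ if $z\le2$.
> 4. (Sample) Draw an importance sample $\hat P$ of size $m$ from
> $$\pi(x)=\frac{P(x)}{Z}\Big(r(x)^z+\frac{w_j}{n_j}\Big)\quad(x\in G_j),\qquad Z=1+\sum_jw_j.$$
> 5. (Solve) Run any $(K,z)$-clustering solver on $\hat P$, and assign each point of $P$ to its nearest fitted center.
>
> **Output:** the sample $\hat P$, the centers and the partition.

Given the pilot, Steps 1–4 take time $O(np+K^2(p+\log K)+m\log n)$. They do not require $\varepsilon$ or $\theta$.

**Remark 3.1 (Related work on smaller summaries).** Weak coresets for $K$-means go back to Feldman, Monemizadeh and Sohler (2007). The closest earlier result is that of Bansal et al. (2024), who obtain strong coresets of size $\tilde O(K/\varepsilon^2)$ for $z\in\{1,2\}$. They assume that using $K-1$ centers raises the optimal cost by a constant factor, and they control the interactions between centers and pilot clusters through this assumption. We make no assumption on the data.

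Prabhu, Schwiegelshohn and Shyam (2026) use sensitivity sampling to build approximation-preserving coresets for $K$-means, in which a solution found on the sample is post-processed. Guarantee (2) needs no post-processing. Huang, Jiang and Lou (2023) and Carmel and Krauthgamer (2026) study uniform sampling, which requires conditions on the data such as balanced clusters. ∎

## 4 SAMPLE SIZE GUARANTEES

**Theorem 4.1 (Sample size bound for MAS).** Let $z\ge1$, $0<\varepsilon\le\theta\le1/2$ and $\delta\in(0,1/2)$. If
$$m\ge CK\Big(\frac1{\varepsilon^2}+\frac1{\varepsilon\,\theta^{z+1}}\Big)\log^5\frac m\delta,\tag{4}$$
then the sample of Algorithm 1 is an $(\varepsilon,\theta)$-coreset with probability at least $1-\delta$. The constant $C$ depends only on $z$ and $\beta$.

The bound does not involve $n$, $p$ or the cluster sizes. At $\theta=\varepsilon$ it gives the known strong coreset size $\tilde O(K\varepsilon^{-z-2})$. Its two terms are equal at $\theta=\varepsilon^{1/(z+1)}$, where (2) gives the following.

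**Corollary 4.2 (Solving on the subsample).** Let $\varepsilon\le2^{-z-1}$. With $m=\tilde O(K/\varepsilon^2)$, the following holds with probability at least $0.99$. Every $(1+\varepsilon)$-approximate solution for $\hat P$ is $(1+7\varepsilon)$-approximate for $P$. More generally, every $\alpha$-approximate solution for $\hat P$ has ratio $\alpha+O(\alpha\varepsilon+(\alpha-1)\varepsilon^{1/(z+1)})$ on $P$.

Both terms in (4) are necessary.

**Theorem 4.3 (Matching lower bounds).** For each $z\ge1$ there are $c,C>0$ with the following properties.

(a) Let $\varepsilon\le\theta\le c$ and $K\ge C\varepsilon^{-1}\theta^{-z-1}$. There is a data set for which every $(\varepsilon,\theta)$-coreset has at least $cK\varepsilon^{-1}\theta^{-z-1}$ points.

(b) Let $\varepsilon\le c$ and $K\ge12$. There is a data set on which any importance sample that is an $(\varepsilon,1/2)$-coreset with probability at least $0.99$ has size at least $cK\varepsilon^{-2}$. The distribution $\pi$ may depend arbitrarily on the data.

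Thus, for large $K$ and up to logarithms, MAS is optimal among importance samples for all $\theta$. It is optimal among all weighted subsets when $\theta\le\varepsilon^{1/(z+1)}$, which includes the choice behind Corollary 4.2. For larger $\theta$ we do not claim optimality among arbitrary subsets.

The last result shows that the corrections $b_j$ cannot be dropped.

**Proposition 4.4 (Sensitivity sampling is not enough).** Let $z>2$ and $C_1>0$. There is $c>0$ such that, for arbitrarily small $\varepsilon$, there are $K$, a data set and a pilot with $\beta=4$ for which the following holds. If $\pi(G_j)\le C_1(\kappa_j/R_0+1/K)$ for all $j$, and
$$m\le cK\varepsilon^{-z(z-1)/(2z-1)},$$
then with probability at least $0.9$ the importance sample is not an $(\varepsilon,1/2)$-coreset.

This exponent exceeds $2$ when $z>(5+\sqrt{17})/2\approx4.56$, and it grows like $z/2$.

## A PROOF OF MAIN RESULTS

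The symbol $\lesssim$ hides constants depending only on $z$ and $\beta$. In Sections A.1–A.3 we assume (4) and $R_0=1$, so that $1/\beta\le R^*\le1$. Write $\mathcal L=\log(m/\delta)$, and define $\rho(x)^z=r(x)^z+w_j/n_j$ on $G_j$. Then
$$\hat Pf=\frac Zm\sum_{i=1}^m\frac{f(X_i)}{\rho(X_i)^z}.$$

### A.1 Auxiliary lemmas

**Lemma A.1 (Properties of the weights).**

(i) We have $0<\lambda\le M$ and $\nu(\lambda)\ge M/\lambda-1$. At most $2M/\lambda$ clusters are paired.

(ii) Distinct free clusters satisfy $n_i\|a_i-a_j\|^z\ge\omega(i,j)\ge\lambda$.

(iii) $Z\lesssim\log m$.

*Proof.* The function $\nu$ is bounded, nondecreasing and right-continuous, and $\nu(v)<M/v$ for $v<\lambda$. This gives (i). If $\omega(i,j)<\lambda$, then one of $i,j$ is paired once this pair has been scanned. Taking $c=a_j$ in the definition of $\omega$ gives the other inequality in (ii).

For (iii), note that $Z=3+\sum_jb_j$ and that paired clusters contribute at most $2M$. It remains to show $\sum_j|\mathcal N_j|\lesssim K\log m$ when $z>2$.

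Centers with $h_i>4\Delta_j$ are more than $4\Delta_j$ apart, so $\mathcal N_j$ contains at most one of them. Every other $i\in\mathcal N_j$ satisfies $\Delta_j\in[h_i/4,mh_i/\gamma]$. Fix $i$, and cover this range by $O(\log m)$ intervals $[\Delta,(1+\gamma)\Delta]$.

Suppose that $q$ free clusters $j$ have $i\in\mathcal N_j$ and $\Delta_j$ in one such interval. Their weights are at most $\lambda/\Delta^z$. Merging two of them at their midpoint and using (ii) gives
$$\lambda\le\frac{2\lambda}{\Delta^z}\Big(\frac{\|a_j-a_{j'}\|}2\Big)^z,\qquad\text{so}\qquad\|a_j-a_{j'}\|\ge2^{1-1/z}\Delta.$$
All $q$ centers are within $(1+11\gamma)\Delta$ of $a_i$. Therefore
$$q(q-1)2^{2-2/z}\Delta^2\le\sum_{j,j'}\|a_j-a_{j'}\|^2\le2q\sum_j\|a_j-a_i\|^2\le2q^2(1+11\gamma)^2\Delta^2.$$
By (3), $q\lesssim1$. Summing over the intervals and over $i$ proves (iii). ∎

**Lemma A.2 (Cluster masses).** With probability at least $1-\delta/10$, the following event $\mathcal E$ holds:
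$$|\hat P(G_j)-n_j|\le\varepsilon n_j,\qquad\hat P(r^z1_{G_j})\le2w_j\qquad\text{for all }j.$$
On $\mathcal E$, at most $4mw_j/Z$ draws fall in $G_j$.

*Proof.* The variables $\hat P(G_j)/n_j$ and $\hat P(r^z1_{G_j})/w_j$ are sums of independent terms in $[0,ZK/m]$. The first has mean $1$ and the second has mean at most $1$. By the Chernoff bound and (4), $\mathbb P(\mathcal E^c)\le3K\exp(-\varepsilon^2m/(3ZK))\le\delta/10$. The number of draws in $G_j$ equals $(m/Z)\hat P(\rho^z1_{G_j})$. ∎

The next lemma combines the perceptron covering argument of Zhang (2002) with the nearest-point anchoring used in terminal embeddings (see Narayanan and Nelson, 2019).

**Lemma A.3 (Describing one center).** Fix $Y=\{X_1,\dots,X_m,a_1,\dots,a_K\}$. For each $c\in\mathbb R^p$ and integer $T\ge1$, there are a point $\tilde c$ and a function $\phi_c:Y\to[0,\infty)$ with the following properties.

(i) Given $Y$, the function $\phi_c$ is determined by $O(T)$ symbols from an alphabet of size $m^{O(1)}$.

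(ii) If $y\in Y$, $\xi\in(0,1]$ and $d(c,Y)\le\xi\|y-c\|$, then $\big|\phi_c(y)-\|y-\tilde c\|\big|\le4\xi T^{-1/2}\|y-\tilde c\|$.

(iii) If $d(c,Y)\le m\rho(X_i)$, then $\|c-\tilde c\|\le\rho(X_i)/m$. Otherwise $\|X_i-\tilde c\|\ge m\rho(X_i)$.

*Proof.* Write $c=y_0+ue$, where $y_0\in Y$ is nearest to $c$, $u=d(c,Y)$ and $\|e\|=1$. Round $u$ down to the nearest value $\tilde u$ in the grid
$$\{b\rho(X_i)/m:\ i\le m,\ b=0,\dots,m^2\},$$
and set $\tilde c=y_0+\tilde ue$. If $u\le\xi\|y-c\|$, then
$$\|y-\tilde c\|\ge u/\xi-(u-\tilde u)\ge\tilde u/\xi.\tag{5}$$
This holds for every $y\in Y$ with $\xi=1$. It gives (iii), and also $\|y-y_0\|\le2\|y-\tilde c\|$.

For $y\ne y_0$, let $v_y=(y-y_0)/\|y-y_0\|$. Start from $\tilde e=0$. While some $y$ has $|\langle e-\tilde e,v_y\rangle|>T^{-1/2}$, add $\pm T^{-1/2}v_y$ to $\tilde e$, with the sign of this inner product. Each step lowers $\|e-\tilde e\|^2$ by more than $1/T$, so there are at most $T$ steps. Define
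$$\phi_c(y)^2=\big(\|y-y_0\|^2-2\tilde u\langle y-y_0,\tilde e\rangle+\tilde u^2\big)_+.$$
This function is determined by $y_0$, $\tilde u$ and the list of steps, which proves (i). Moreover,
$$\big|\phi_c(y)^2-\|y-\tilde c\|^2\big|\le4\tilde uT^{-1/2}\|y-\tilde c\|.$$
Hence $|\phi_c(y)-\|y-\tilde c\||\le4\tilde uT^{-1/2}$, and (5) gives (ii). ∎

We apply this lemma to functions of the following form. A *pattern* consists of a nonempty set $J\subset[K]$, finite sets of centers $S_0$ and $(S_j)_{j\in J}$, numbers $\tau_j\in[1,m]$, and sets $I_j\subset G_j$. Each $I_j$ is obtained by restricting $r$ to an interval. We require that the function
$$f=\sum_{j\in J}1_{I_j}\,d(\cdot,S_0\cup S_j)^z$$
satisfies $f\le\tau_j\rho^z$ on $I_j$. A pattern also carries an effective size $H$ of $S_0$, of one of two forms.

- **(H1)** $H=|S_0|$.
- **(H2)** $S_0=S_0'\cup\{c_i:i\in U\}$ for some $U\subset[K]$, and there are $\xi_i\in[0,1]$ with $\|c_i-a_i\|\le\xi_i\|x-c_i\|$ for all $x\in\bigcup_jI_j$. Then $H=|S_0'|+(K-|U|)+\sum_{i\in U}\xi_i^2$.

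Define
$$V=\sum_{j\in J}\tau_jw_j,\qquad\Gamma=\sum_{j\in J}(1+|S_j|)\tau_j+H\max_{j\in J}\tau_j.$$

**Lemma A.4 (Uniform deviation).** With probability at least $1-\delta$, the event $\mathcal E$ holds and every pattern satisfies
$$|\hat Pf-Pf|\lesssim\mathcal L^2\sqrt{\Gamma V/m}.$$

*Proof.* We use symmetrization and chaining, as in Cohen-Addad et al. (2022a). Put $g=Zf/\rho^z$ and $\sigma^2=Z\Gamma V$, and let $\|\cdot\|_m$ denote the root mean square over the sample. Then $\hat Pf$ is the sample mean of $g$, and $\mathbb E_\pi g=Pf$.

On $G_j$ we have $g\le Z\tau_j$. Also $\tau_j\le\Gamma$ and $\pi(G_j)\le2w_j/Z$. Hence $\mathbb E_\pi g^2\le2\sigma^2$, and $\|g\|_m\le2\sigma$ on $\mathcal E$.

*Covering.* Fix a sample in $\mathcal E$ and a budget $1\le B\le4m$. We construct a set of $\exp(O(B\log m))$ vectors that contains, for each pattern, a vector $v$ with
$$\|g-v\|_m\lesssim\sigma/\sqrt B.\tag{6}$$
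Let $\chi_j=\sqrt{\Gamma/(B\tau_j)}\ge1/(2\sqrt m)$ and $\chi=\min_j\chi_j$. Call $j$ *active* if $\chi_j\le1$. If no index is active, take $v=0$. Otherwise record the following.

- For each active $j$, record $j$ and the two sample points with extreme values of $r$ in $I_j$, if there are any. Describe each center of $S_j$ by Lemma A.3 with $T=\lceil64/\chi_j^2\rceil$.
- Describe each center of $S_0$ under (H1), or of $S_0'$ under (H2), with $T=\lceil64/\chi^2\rceil$.
- Under (H2), describe each $c_i$ that has $\xi_i>\chi/2$ with $T=\lceil64\xi_i^2/\chi^2\rceil$. For the other $i\in U$, use the default $\tilde c_i=c_i$ and $\phi_{c_i}=\|\cdot-a_i\|$. Record the indices in $[K]$ for which the default is not used.

The number of symbols, including separators, is at most a constant times
$$\sum_{j\text{ active}}(1+|S_j|)\chi_j^{-2}+H\chi^{-2}\le B.$$

For a sample point $x\in I_j$ with $j$ active, put $\phi(x)=\min_{c\in S_0\cup S_j}\phi_c(x)$. At all other sample points put $\phi(x)=0$. Let $v=Z\phi^z/\rho^z$. This vector is determined by the record.

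Consider a sample point $x\in I_j$ with $j$ active, and let $d=d(x,S_0\cup S_j)$. Then $d\le\tau_j^{1/z}\rho(x)\le m\rho(x)$. By Lemma A.3(iii), $\tilde d=\min_c\|x-\tilde c\|$ is within $\rho(x)/m$ of $d$. By Lemma A.3(ii), and by (H2) for the defaults, $|\phi(x)-\tilde d|\le\chi_j\tilde d/2$. It follows that $|\phi(x)-d|\lesssim\chi_j\tau_j^{1/z}\rho(x)$, and therefore
$$|v(x)-g(x)|\lesssim Z\chi_j\tau_j.$$
This also holds for inactive $j$, since then $\chi_j>1$. By Lemma A.2,
$$\|g-v\|_m^2\lesssim Z\sum_jw_j\chi_j^2\tau_j^2=\sigma^2/B,$$
which is (6).

*Chaining.* Let $v_s$ be the approximation for $B=4^s$, where $s=0,\dots,s_0$ and $m\le4^{s_0}<4m$. Set $v_{-1}=0$. At level $s$ there are $\exp(O(4^s\log m))$ possible increments $v_s-v_{s-1}$.

Let $\zeta_i$ be independent random signs. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/10$ all increments satisfy
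$$\Big|\frac1m\sum_i\zeta_i(v_s-v_{s-1})(X_i)\Big|\lesssim\|v_s-v_{s-1}\|_m\,2^s\sqrt{\mathcal L/m}\lesssim\sigma\sqrt{\mathcal L/m}.$$
The remainder $g-v_{s_0}$ contributes $O(\sigma/\sqrt m)$. Thus $|m^{-1}\sum_i\zeta_ig(X_i)|\lesssim\sigma\mathcal L^{3/2}/\sqrt m$ for all patterns.

The functions $g/\sigma$ have variance at most $2$. For $t\ge4/\sqrt m$, the symmetrization inequality (Pollard, 1984, Section II.3) therefore gives
$$\mathbb P\Big(\sup\frac{|\hat Pf-Pf|}\sigma>t\Big)\le4\,\mathbb P\Big(\sup\Big|\frac1{m\sigma}\sum_i\zeta_ig(X_i)\Big|>\frac t4\Big).$$
When $t$ is a large multiple of $\mathcal L^{3/2}/\sqrt m$, the right side is at most $4(\delta/10+\delta/10)$. Intersect with $\mathcal E$ and use $Z\lesssim\mathcal L$. ∎

### A.2 Proof outline for Theorem 4.1

Work on the event of Lemma A.4. The rest of the argument is deterministic. Fix $S$, viewed as a list of exactly $K$ centers with repetitions allowed, and assign each data point to one nearest center. Put $\eta=R(S)-R^*$. We will show that
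$$|\hat R(S)-R(S)|\lesssim\varepsilon+\theta\eta.\tag{7}$$
Since $R^*\ge1/\beta$, the theorem follows by applying (7) to small constant multiples of $\varepsilon$ and $\theta$.

Let $c(j)$ be a center of $S$ nearest to $a_j$, and put
$$D_j=\|a_j-c(j)\|,\qquad W_j=n_jD_j^z.$$
Since $D_j\le d(x,S)+r(x)$ on $G_j$,
$$\sum_jW_j\le2^{z-1}(R(S)+1).\tag{8}$$
A center of $S$ is *spare* if it is not any $c(j)$. Let $L$ be the number of spare centers, and set $\lambda_S=\min\{\lambda,M/L\}$, with $M/0=\infty$. For a large constant $C_0\ge2$ depending only on $z$, divide the clusters into three types.

- Cluster $j$ is *light* if $W_j\le C_0w_j$.
- It is *costly* if it is not light, and either $R(S)>2R^*$ or $W_j>(1+8\gamma)\lambda_S$.
- It is *critical* otherwise.

Step 1 charges the costly clusters to $\eta$. Step 2 bounds the error everywhere except near the pilot centers of the critical clusters. Step 3 treats those points, using the corrections $b_j$.

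### A.3 Proof of Theorem 4.1

**Step 1: the excess pays for the costly clusters.** Let $J$ be the set of costly clusters. We claim that
$$\sum_{j\in J}W_j\lesssim\eta.\tag{9}$$
If $R(S)>2R^*$, then $R(S)+1\lesssim\eta$ and (8) suffices. So assume $R(S)\le2R^*$ and $J\neq\emptyset$. Then $\sum_jW_j\le2^{z+1}$. Taking $M\ge2^{z+5}$ gives $1\le|J|\le M/(16\lambda_S)$.

We use an exchange argument in the style of Arya et al. (2004) and Gupta and Tangwongsan (2008). There are at least $M/(8\lambda_S)$ *moves*, acting on disjoint sets of centers, each of which frees one center.

- If $L\ge M/(8\lambda)$, a move deletes one spare center. There are $L\ge M/(8\lambda_S)$ such moves.
- Otherwise $\lambda_S=\lambda\le M/16$, so $\nu(\lambda)\ge M/(2\lambda)$. At most $2L<M/(4\lambda)$ indices $j$ share $c(j)$ with another index. Hence at least $M/(4\lambda)$ selected pairs $\{i,j\}$ of cost at most $\lambda$ contain no such index. A move replaces $c(i)$ and $c(j)$ by the point attaining $\omega(i,j)$.

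The *load* of a move is the integral of $\ell_S+r^z$ over the points assigned to the centers it removes. The loads sum to at most $3$. Thus at least $M/(16\lambda_S)$ moves have load at most $48\lambda_S/M$. Perform $|J|$ of these, and add the centers $a_j$ for $j\in J$. The resulting solution $S'$ has at most $K$ centers.

Consider a point $x\in G_i$. If $i\in J$, its new loss is at most $r(x)^z$. If $i\notin J$ and the center of $x$ was kept, its loss does not increase. Otherwise there are two cases.

- If $c(i)$ was kept, the new loss is at most $(r(x)+D_i)^z\le(2r(x)+d(x,S))^z$.
- If $c(i)$ was removed, then $i$ belongs to a merged pair. With $c^\circ$ its merge point, the new loss is at most $(1+\gamma)\|a_i-c^\circ\|^z+C'r(x)^z$.

Here and below $C'$ depends only on $z$, and not on $M$ or $C_0$. Summing over the data gives
$$R(S')\le R(S)-\sum_{j\in J}P\big((\ell_S-r^z)1_{G_j}\big)+|J|\,(1+\gamma+C'/M)\lambda_S.$$

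Choose $M$ so that $C'/M\le\gamma$. On $G_j$ we have $D_j^z\le(1+\gamma)\ell_S+C'r^z$, and $\kappa_j<W_j/C_0$ for $j\in J$. For $C_0$ large, each term of the sum is therefore at least $(1-2\gamma)W_j$. Also $(1+2\gamma)\lambda_S\le(1-3\gamma)W_j$ for $j\in J$. Hence
$$R^*\le R(S')\le R(S)-\gamma\sum_{j\in J}W_j,$$
which proves (9).

**Step 2: light clusters, outer points and costly clusters.** Call a costly cluster *far* if $W_j>\theta^{-z}w_j$. On any cluster,
$$|\ell_S-D_j^z|\le zr(D_j+r)^{z-1}\lesssim\theta D_j^z+\theta^{1-z}r^z.$$
By $\mathcal E$, the error on a far cluster is $\lesssim(\varepsilon+\theta)W_j+\theta^{1-z}w_j\lesssim\theta W_j$. By (9), the far clusters contribute $O(\theta\eta)$ in total.

Split each cluster that is neither light nor far into the *inner part*
$$I_j=\{x\in G_j:r(x)\le\gamma D_j\}$$
and the remaining *outer part*.

On light clusters and outer parts, $\ell_S\lesssim\rho^z$. Together they form a pattern with $S_0=S$, empty lists $S_j$ and constant $\tau_j$. It has $\Gamma\lesssim K$ and $V\lesssim\mathcal L$. By Lemma A.4 and (4), its error is $O(\varepsilon)$.

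For every inner part we take
$$\tau_j=2^zW_j/w_j\ge1.$$
The inner parts of the costly clusters that are not far form a pattern with $S_0=S$ and $\tau_j\le2^z\theta^{-z}\le m$. It has $\Gamma\lesssim K\theta^{-z}$, and $V\lesssim\eta$ by (9). Its error is
$$\lesssim\mathcal L^2\sqrt{K\theta^{-z}\eta/m}\lesssim\sqrt{\varepsilon\theta\eta}\le\varepsilon+\theta\eta.$$

**Step 3: inner parts of critical clusters.** Suppose that critical clusters exist. Then $R(S)\le2R^*$, so $\sum_jW_j\lesssim1$. Each critical cluster has $2w_j<W_j\le2\lambda_S$. It is therefore free, since paired clusters have $w_j\ge\lambda$. Over the critical clusters,
$$\max_j\tau_j\lesssim K\lambda_S,\qquad\sum_j\tau_j\lesssim K,\qquad\sum_j\tau_jw_j\lesssim1.\tag{10}$$
In particular $\tau_j\le m$. We will cover their inner parts by at most two patterns with $\Gamma\lesssim K$, up to an error $O(1/m)$.

Let
$$U=\{i\text{ free}:W_i\le\gamma^z\lambda\},$$
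and let $S_0'$ consist of the centers of $S$ other than $c(i)$, $i\in U$. By Lemma A.1(i) and (8),
$$K-|U|\lesssim1/\lambda,\qquad|S_0'|\le L+K-|U|\lesssim1/\lambda_S.\tag{11}$$
By Lemma A.1(ii), for $i\in U$ and free $j\ne i$,
$$D_i\le(W_i/\lambda)^{1/z}\|a_i-a_j\|\le\gamma\|a_i-a_j\|.\tag{12}$$

Say that $i\in U\setminus\{j\}$ *competes* for a critical cluster $j$ if $c(i)$ is a nearest center of some $x\in I_j$. In that case $\|c(i)-a_j\|\le D_j+2r(x)$, and (12) gives
$$(1-\gamma)\|a_i-a_j\|\le(1+2\gamma)D_j.\tag{13}$$

*Critical clusters in $U$.* Here $D_j\le\gamma\|a_i-a_j\|$ by (12), which contradicts (13). So no index competes for $j$. These inner parts form a pattern with $S_0=S_0'$ and $S_j=\{c(j)\}$. By (10) and (11), $\Gamma\lesssim K$.

*Critical clusters outside $U$, when $z\le2$.* Let $x\in I_j$ and $i\in U$. Since $r(x)\le\gamma D_j\le\gamma\|a_j-c(i)\|$,
$$\|x-c(i)\|\ge(1-\gamma)\|a_j-c(i)\|\ge(1-\gamma)^2\|a_i-a_j\|.$$
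By (12), condition (H2) holds for $S_0=S$ with $c_i=c(i)$ and $\xi_i=2(W_i/\lambda)^{1/z}\le1$. Since $2/z\ge1$,
$$\sum_{i\in U}\xi_i^2\le4\sum_iW_i/\lambda\lesssim1/\lambda.$$
Thus $H\lesssim1/\lambda_S$. With empty lists $S_j$, (10) gives $\Gamma\lesssim K$.

*Critical clusters outside $U$, when $z>2$.* Now $\gamma\Delta_j<D_j\le(1+4\gamma)\Delta_j$. By (13), every competitor $i$ has $\|a_i-a_j\|\le(1+8\gamma)\Delta_j$.

In a farthest-point order, for any $h>0$, every center is within distance $h$ of a center $a_{i'}$ with $h_{i'}\ge h$. Taking $h=\gamma\Delta_j/m$, we can attach each competitor $i$ to an index $i'\in\mathcal N_j$ with $\|a_i-a_{i'}\|\le\gamma\Delta_j/m$. Keep one competitor for each index $i'$ that is used, and let $S_j$ consist of the corresponding centers $c(i)$. Then $|S_j|\le|\mathcal N_j|$.

If two competitors $i,i''$ are attached to the same index, (12) gives
$$\|c(i)-c(i'')\|\le(1+2\gamma)\,2\gamma\Delta_j/m.$$
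Since $d(x,S)\ge(1-\gamma)\gamma\Delta_j$ on $I_j$, it follows that
$$d(x,S)\le d(x,S_0'\cup S_j)\le(1+3/m)\,d(x,S)\qquad(x\in I_j).$$
Replacing $\ell_S$ by $d(\cdot,S_0'\cup S_j)^z$ on these inner parts changes its integral under $P$ or $\hat P$ by $O(\sum_jW_j/m)=O(1/m)$. The replacement is a pattern with $S_0=S_0'$. Because $w_j\ge(1+|\mathcal N_j|)/K$,
$$\sum_j(1+|S_j|)\tau_j\lesssim K\sum_jW_j\lesssim K.$$
Together with (10) and (11), this gives $\Gamma\lesssim K$.

Each pattern in this step has $V\lesssim1$, so its error is $O(\varepsilon)$ by Lemma A.4. Combining this with Step 2 proves (7). ∎

### A.4 Proof of Theorem 4.3

**Part (a).** The construction adapts an idea of Huang, Li and Wu (2024), in which many clusters are tested by the same centers.

*Step 1: the data.* For small constants $c_1,c_2$, let
$$t=\lfloor c_1/\theta\rfloor,\qquad N=\lfloor c_2t^{z+1}/\varepsilon\rfloor,\qquad Q=\lfloor K/(2N)\rfloor.$$
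The hypotheses ensure $t\ge2$, $N\ge2t^2$ and $Q\ge1$. Take orthonormal vectors $e_0,\dots,e_N,f_1,\dots,f_N$. A *block* consists of the unit-weight points $x_{ji}=tf_j+e_i$ for $i,j\in[N]$. The points with a given $j$ form a *site*, whose center is $tf_j$. The data consist of $Q$ translated blocks, placed far apart.

Using all site centers gives $R^*\le QN^2$. For a lower bound, note that a center is within distance $1$ of points of at most one site. If its offset from that site's center is $v\ne0$, then
$$\sum_i(1-\|e_i-v\|^z)_+\le z\sum_i\big(2\langle v,e_i\rangle-\|v\|^2\big)_+\le z\sum_i\frac{\langle v,e_i\rangle^2}{\|v\|^2}\le z.$$
For $v=0$ the sum vanishes. Therefore $R^*\ge QN^2-zK\ge QN^2-4zQN$.

*Step 2: two solutions that a small subset cannot distinguish.* Suppose $\hat P$ has at most $QN^2/8$ points. At least $Q/2$ blocks contain at most $N^2/4$ of them. In each such block, choose $t^2$ sites that contain at most $N/2$ points of $\hat P$ each.

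Given any set of *marked* points in the chosen sites, build a solution as follows. Keep the centers of all sites that were not chosen. In each block with chosen sites, add the centers
$$y_i=\frac t2e_i-\frac12\sum_{j\text{ chosen},\ x_{ji}\text{ unmarked}}f_j+\alpha_ie_0,\qquad i\in[N],$$
where $\alpha_i$ makes $\|y_i\|^2=t^2/2$. This uses at most $2NQ\le K$ centers.

Points outside the chosen sites have loss $1$. For a point $x_{ji}$ in a chosen site, $\max_l\langle x_{ji},y_l\rangle$ equals $t/2$ if the point is marked, and $0$ otherwise. The remaining site centers are at squared distance at least $2t^2+1$. Hence
$$d(x_{ji},S)^2=\tfrac32t^2+1-t\cdot1\{x_{ji}\text{ is marked}\}.$$

Let $S$ mark no points. Let $S'$ mark exactly the points of the chosen sites that are not in $\hat P$. Then $\hat R(S)=\hat R(S')$, whereas $R(S)-R(S')\gtrsim QNt^{z+1}$. Both solutions have excess $O(QNt^{z+2})$. So (1) would imply
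$$QNt^{z+1}\lesssim\varepsilon QN^2+\theta QNt^{z+2}\le(c_1+c_2)QNt^{z+1},$$
which is false for small $c_1,c_2$. Every coreset therefore has more than $QN^2/8\gtrsim K\varepsilon^{-1}\theta^{-z-1}$ points.

**Part (b).** We use well-separated pairs, as in Bartlett, Linder and Lugosi (1998). Let $N=\lceil2K/3\rceil$ and $h=2N-K$, so that $N/2\le h\le3N/4$. Each of $N$ pairs consists of a heavy point and a light point of weight $1$, at distance $1$ from each other.

For $A\subset[N]$ with $|A|=h$, place centers at all heavy points and at the light points outside $A$. This uses $K$ centers and costs $h$. As the heavy weight and the spacing grow, an optimal solution must have a center arbitrarily close to each heavy point. It then has a second center near at most $K-N$ pairs, so $R^*\to h$. Fix the instance so that $h-R^*\le\varepsilon$.

Let $1+Y_i$ be the $\hat P$-weight of the $i$-th light point. Condition (1) gives $|\sum_{i\in A}Y_i|\le2\varepsilon N$ for all $|A|=h$. Averaging over $A$ gives $|\sum_iY_i|\le4\varepsilon N$.

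For $|T|\le h$, average over the sets $A\supset T$. Each index outside $T$ is included with the same probability, which is at most $3/4$. Hence $|\sum_{i\in T}Y_i|\lesssim\varepsilon N$. Splitting the positive and the negative $Y_i$ into a bounded number of such sets gives
$$\sum_i|Y_i|\lesssim\varepsilon N.\tag{14}$$

At least $N/2$ light points have sampling probability $\pi_i\le2/N$. The number of draws of such a point is binomial with variance $s^2=m\pi_i(1-\pi_i)$. If $s^2<1/4$, then $m\pi_i<1/2$ and $|Y_i|\ge1$ always. Otherwise the fourth central moment is at most $7s^4$. The Paley–Zygmund inequality then gives $|Y_i|\ge\frac14\sqrt{N/m}$ with probability at least $1/13$.

Consequently, with probability at least $1/26$, at least a $1/26$ fraction of these points have $|Y_i|\ge\min\{1,\frac14\sqrt{N/m}\}$. If (14) holds with probability $0.99$, the two events intersect. For small $\varepsilon$, this forces $m\gtrsim N/\varepsilon^2$. ∎

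### A.5 Proof of Proposition 4.4

**Step 1: the data.** For large $N$, put
$$K=N+2,\qquad g=N^{-1/z},\qquad\mu=2zg^{1-z},\qquad\varepsilon=gN^{-1/(z-1)}.$$
The data consist of orthonormal points $e_1,\dots,e_N$ of weight $\mu$, the points $ge_1,\dots,ge_N$ of weight $1/N$, and a remote pair of unit-weight points at distance $2$ from each other.

The pilot centers are the $e_i$, the origin and the midpoint of the remote pair, so $R_0=2+1/N$. The cluster $G=\{ge_1,\dots,ge_N\}$ has $\pi(G)\le2C_1/N$.

**Step 2: the optimal cost.** Let $S$ consist of the $e_i$ and both remote points. Its cost is $(1-g)^z<1$. Any solution of cost less than $1$ has two centers near the remote pair, and a center at some distance $u_i\le\mu^{-1/z}$ from each $e_i$. These are all of its centers.

The distance from $ge_i$ to such a solution is at least $1-g-u_i-\sum_l(u_l-g)_+$. Its cost is therefore at least
$$(1-g)^z+\sum_i\big(\mu u_i^z-zu_i/N-z(u_i-g)_+\big).$$
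The quantity $\mu u^z/2=zu(u/g)^{z-1}$ is at least $z(u-g)_+$, and it is at least $zu/N$ when $u\ge\varepsilon$. Hence $R^*\ge(1-g)^z-z\varepsilon$. In particular, $R_0\le4R^*$ for large $N$.

**Step 3: overfitting.** Suppose that $\hat P$ is an $(\varepsilon,1/2)$-coreset. By (1) and Step 2, $\hat P(G)\ge\hat R(S)\ge1/2$, and
$$\hat R(S)-\hat R(S')\le3z\varepsilon\qquad\text{for all }|S'|\le K.$$

Let $Y$ be the total $\hat P$-weight of those $e_i$ for which $ge_i$ was drawn. Form $S'$ by moving these centers a distance $8z\varepsilon$ toward the origin. For large $N$, the loss of each sampled point of $G$ falls by at least $8z\varepsilon$. Thus
$$\hat R(S)-\hat R(S')\ge4z\varepsilon-Y(8z\varepsilon)^z.$$
The coreset property therefore requires $Y(8z\varepsilon)^z\ge z\varepsilon$. Since $\mu\varepsilon^z=2z\varepsilon/N$, this means $Y\gtrsim\mu N$.

On the other hand, summing over ordered pairs of distinct draws gives $\mathbb EY\le m\mu\,\pi(G)\le2C_1m\mu/N$. By Markov's inequality, the coreset property has probability at most $0.1$ when $m\le c'N^2$ for a small constant $c'$. Finally, $N=\varepsilon^{-z(z-1)/(2z-1)}$ and $K\le2N$, which gives the stated bound. ∎
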